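# A Complexity Trichotomy for Multi-Observation POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multi-observation* POMDP (MO-POMDP) has known dynamics and an observation function chosen by an adversary. Recent work placed finite-horizon planning in NP when only a state-independent revelation probability is uncertain, and proved PSPACE-hardness when the revelation probabilities may encode a formula. We ask which sets of sensors cause this jump, and we answer the question for every finite family of sensors with fixed support. Planning is in P if the state is always revealed. Otherwise, it is NP-complete if some sensor hides every state at least as often as all the others and says nothing about the states it hides. In every remaining case it is PSPACE-complete. In particular, any two semi-observable sensors with the same support and incomparable revelation probabilities open the full gap, however close they are. We also classify polytopes of revelation probabilities. An $\ell_\infty$-ball gives an NP-complete problem, while an $\ell_1$-ball in dimension at least two gives a PSPACE-complete one.

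## 1 Introduction

Planning in a partially observable Markov decision process (POMDP) requires a model of the agent's sensor. Multi-observation POMDPs (MO-POMDPs) allow several candidate models and evaluate a policy against the worst one [4]. With a finite horizon, both planning problems are PSPACE-complete [6, 14].

Bovy, Probine, Suilen, Topcu, and Jansen [5] showed that the two problems can separate on subclasses. In a *semi-observable* MDP, each state is either revealed or hidden behind a blank observation, and planning is NP-complete. They prove that uncertain revelation probabilities make planning PSPACE-hard, even when all observation functions have the same support. Their reduction uses one observation function per clause of a formula. In contrast, the problem stays in NP when each observation function reveals all states equally often.

These results do not tell the owner of a particular device which case applies. That owner has a few candidate sensor models, which stay the same from one task to the next. We therefore fix a family $\Gamma$ of sensors and ask: *for which $\Gamma$ is robust planning hard?*

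Table 1 illustrates the answer. States come in two types, and a pair $(h,h')$ is the semi-observable sensor that hides the two types with probabilities $h$ and $h'$.

| Possible sensors | Complexity | Source |
|---|---|---|
| $(\frac13,\frac13)$, $(\frac23,\frac23)$ | in NP | [5] |
| $(\frac13,\frac23)$, $(\frac23,\frac13)$ | PSPACE-complete | Theorem 4.3 |
| $(\frac13,\frac23)$, $(\frac23,\frac13)$, $(\frac23,\frac23)$ | NP-complete | Theorem 4.3 |
| any rational $\ell_\infty$-ball in $(0,1)^2$ | NP-complete | Theorem 8.1 |
| any rational $\ell_1$-ball of positive radius in $(0,1)^2$ | PSPACE-complete | Theorem 8.1 |

*Table 1: Complexity of robust planning for fixed sets of sensors.*

### Contributions

1. We classify every finite sensor family with fixed support as in P, NP-complete, or PSPACE-complete. The sensors may be arbitrarily noisy, and the criterion can be read off their matrices.
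2. For sensors that are individually in the NP case, we show that the family is in the PSPACE case exactly when not knowing the sensor costs reward on some task.
3. We extend the classification to all rational polytopes of semi-observable sensors with probabilities in $(0,1)$.

*Outline.* Section 4 states the classification, and Section 5 gives the NP upper bound. Section 6 develops a reduction that conditions on which steps are revealed. Section 7 applies it to incomparable sensors, and Section 8 treats polytopes. The appendices contain the full proofs.

## 2 Related Work

The closest work is [5]. Our upper bound contains its NP bounds for semi-observable MDPs and for state-independent uncertain revelation. We use its compact policies and extend a monotonicity result of Chen and Liew [7] from one revelation probability to a vector of them. Our lower bounds strengthen its hardness results for revealing POMDPs and for multi-observation semi-observable MDPs, since they hold for every fixed family that meets our criterion. We also borrow two devices from [5]: making the agent guess a hidden coin, and analyzing the runs on which nothing is revealed. Semi-observable MDPs and revealing POMDPs originate in [1] and [2].

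Multi-environment MDPs, in which the transitions are uncertain, are PSPACE-hard when the number of environments is unbounded [12]. For two environments, the strongest published lower bound we know of is NP-hardness for quantitative reachability [15]; see [3] for recent upper bounds. These reductions design the environments, whereas ours must work with the sensors they are given.

Classifying a problem by a fixed set of building blocks goes back to Schaefer [17]. Our use of least favorable priors is in the spirit of robust hypothesis testing [10]. Checking equality through competing survival probabilities is an idea of Freivalds [8], which was used for POMDPs in [13].

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$, and $\Delta(X)$ for the distributions on $X$. QSAT is the PSPACE-complete truth problem for quantified Boolean formulas in conjunctive normal form.

### 3.1 Multi-Observation POMDPs

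A MO-POMDP has finite sets $S,A,Z$ of states, actions, and observations. It has transitions $T\colon S\times A\to\Delta(S)$, rewards $R\colon S\times A\to\mathbb Q$, an initial distribution $b$, a horizon $H$, and observation functions $O_i\colon S\to\Delta(Z)$ for $i\in[n]$.

In environment $i$, at each time $t=0,\dots,H-1$, the agent sees $z_t\sim O_i(s_t)$ and chooses $a_t$. Policies may randomize and use the whole history. We write $V_i^\pi=\mathbb E_i^\pi\sum_tR(s_t,a_t)$ and call $\max_\pi\min_iV_i^\pi$ the *robust value*.

### 3.2 Decision Problems and Known Results

The *value problem* asks whether the robust value is at least a given rational $B$. As in [5], numbers are rationals in binary and $H$ is in unary. We use the following results.

- **(F1)** The value problem is in PSPACE [6]. It is in P for MDPs, and NP-hard for blind MDPs, which have a single observation [14].
- **(F2)** Every policy is equivalent, in all environments at once, to a mixture of deterministic policies, and conversely [11]. The minimax theorem thus gives $\max_\pi\min_iV_i^\pi=\min_{p\in\Delta([n])}\max_\pi\sum_ip_iV_i^\pi$.
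- **(F3)** Let $F$ be a maximum of finitely many linear functions on a polytope, with set of minimizers $\mathcal P$. There is $c>0$ such that $F(p)\ge\min F+c\cdot\operatorname{dist}(p,\mathcal P)$ for all $p$ in the polytope [9].
- **(F4)** The truth of $\exists\forall$ sentences over the reals is decidable in PSPACE [16].

## 4 Sensor Families

To use one sensor in tasks of any size, we give each state a type. Fix finite nonempty sets $X$ of *types* and $Y$ of *signals*.

**Definition 4.1 (Sensor).** A *sensor* is a map $W\colon X\to\Delta(Y\cup\{\top\})$ with rational entries, where the outcome $\top$ reveals the state. Its *profile* $h(x)=1-W(x,\top)$ lists the probabilities of hiding each type. The sensor is *mute* if there is $\nu\in\Delta(Y)$ with $W(x,y)=h(x)\nu(y)$ for all $x\in X$ and $y\in Y$.

Semi-observable MDPs correspond to $|Y|=1$, and all such sensors are mute. Ordinary noisy sensors have $h\equiv1$, and revealing sensors have $h<1$ everywhere. The signals of a mute sensor do not depend on the hidden state, but they may help to identify the sensor.

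A family $\Gamma=(W_i)_{i\in[n]}$ with profiles $h_i$ has *fixed support* if, for each $x$, the support of $W_i(x)$ does not depend on $i$. We call $W_j$ *darkest* if $h_j(x)\ge h_i(x)$ for all $i$ and $x$.

A *task* is a tuple $(S,A,T,R,b,H,\tau)$ with $\tau\colon S\to X$. Together with $\Gamma$, it defines a MO-POMDP with $Z=Y\cup\{\top_s\mid s\in S\}$ and
$$O_i(s,y)=W_i(\tau(s),y),\qquad O_i(s,\top_s)=W_i(\tau(s),\top).$$

**Problem 4.2 ($\mathrm{Val}(\Gamma)$).** Given a task and a rational $B$, decide whether the robust value is at least $B$.

The family $\Gamma$ is not part of the input. Our main result determines the complexity of each of these problems.

**Theorem 4.3.** *Let $\Gamma$ be a finite sensor family with fixed support.*

1. *If every profile is zero, then $\mathrm{Val}(\Gamma)$ is in P.*
2. *If some profile is nonzero and some sensor is both mute and darkest, then $\mathrm{Val}(\Gamma)$ is NP-complete.*
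3. *If no sensor is both mute and darkest, then $\mathrm{Val}(\Gamma)$ is PSPACE-complete.*

All our reductions are polynomial-time many-one reductions.

## 5 Upper Bounds via Darkest Sensors

We begin with the case in which one environment determines the robust value. The full proof is in Appendix A.

A *plan policy* has an initial action sequence and one action sequence for each pair $(s,t)$. It ignores signals, and it switches to the sequence for $(s,t)$ whenever $s$ is revealed at time $t$.

**Proposition 5.1.** *If $W_1$ is mute and darkest, then the robust value of every task is $\max_\pi V_1^\pi$, and a plan policy attains it. The value problem for such families is in NP, even when the family is part of the input.*

*Proof Sketch.* Take a plan policy that is optimal for $W_1$ after every revelation. Under a coupling, any other sensor can only interrupt the current plan earlier. Replanning from a known state is at least as good as continuing the old plan. ∎

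## 6 Lower Bounds via Filtering

With a fixed sensor, a reduction cannot choose which states the agent sees. We next show that rewards can restore this control. The full proofs are in Appendix B.

**Definition 6.1 (Filtered task).** A *filtered task* is a task whose states are each marked *open* or *closed*. A step is *regular* if its state is open and revealed, or closed and not revealed. The *filtered value* is
$$U_i^\pi=\mathbb E_i^\pi\sum_{t=0}^{H-1}R(s_t,a_t)\,\mathbf 1[\text{steps }0,\dots,t\text{ are regular}].$$

A profile $h$ of $\Gamma$ is *exposed* if some rational $\theta\in\Delta(X)$ satisfies $\langle\theta,h\rangle>0$ and $\langle\theta,h\rangle>\langle\theta,h_i\rangle$ for all $h_i\ne h$. The *group* of $h$ is $\{i\mid h_i=h\}$.

**Lemma 6.2.** *Let $I$ be the union of the groups of one or two exposed profiles. From a filtered task, one can compute in polynomial time a task and a rational $L$ such that*
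$$\max_\pi\min_{i\in[n]}V_i^\pi=\max_\pi\min_{i\in I}U_i^\pi-L,\qquad \min_{i\in[n]}\max_\pi V_i^\pi=\min_{i\in I}\max_\pi U_i^\pi-L.$$

*Proof Sketch.* Each state carries a fresh secret bit on which the agent may bet. Betting pays only after a revelation, so the agent's action tells the transition function whether a revelation occurred. Final guessing games cancel the winnings and make the environments in $I$ the worst ones. ∎

Two lower bounds follow by applying the lemma to one profile.

**Proposition 6.3.** *If some profile is nonzero, then $\mathrm{Val}(\Gamma)$ is NP-hard.*

*Proof Sketch.* Closed states of a single type simulate a blind MDP. ∎

**Proposition 6.4.** *If the group of some exposed profile contains no mute sensor, then $\mathrm{Val}(\Gamma)$ is PSPACE-hard.*

*Proof Sketch.* One code transmits bits reliably through every sensor in the group. We use it to announce the universal variables in the hidden-clause reduction of [14]. ∎

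## 7 Incomparable Mute Sensors

In the remaining case, the hardness must come from the uncertainty itself. The full proofs are in Appendix C.

Throughout this section, $\Gamma$ has fixed support and $h^1\ne h^2$ are exposed profiles with groups $G_1,G_2$. We assume that the set $J_k\subseteq G_k$ of mute members is nonempty for $k=1,2$. Put $I=G_1\cup G_2$ and $J=J_1\cup J_2$. For $i\in J$, let $\nu_i$ be the signal distribution of $W_i$. After deleting unused signals, fixed support makes every $\nu_i$ positive on $Y$.

A filtered task is *rooted* if all its initial states are open. Its *Bayes value* is the function
$$F(p)=\max_\pi\sum_{i\in I}p_iU_i^\pi,\qquad p\in\Delta(I).$$
As in (F2), we have $\min F=\max_\pi\min_{i\in I}U_i^\pi$.

### 7.1 Simulating Uncertain Transitions

A *two-model MDP* of length $N$ has an initial state, transition functions $T_1,T_2$, and terminal rewards $R_1,R_2$. In model $k$, the agent sees the states, makes $N$ transitions under $T_k$, takes a last action, and receives $R_k(s_N,a_N)$. The MDP is *$\kappa$-close* if $|T_2-T_1|\le\kappa T_1$ entrywise.

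The *tagged game* of this MDP has environments $J$. In environment $i\in J_k$, the agent plays model $k$, and each transition also shows an independent *tag* drawn from $\nu_i$.

**Lemma 7.1.** *There is a rational $\kappa_0>0$ with the following property. From a $\kappa_0$-close two-model MDP, one can compute in polynomial time a rooted filtered task whose vectors $(U_i^\pi)_{i\in J}$ are exactly the value vectors of the tagged game.*

*Proof Sketch.* We route each transition through a closed state of random type. As the profiles are incomparable, the type distribution can tilt the probability of staying hidden toward either group. ∎

### 7.2 Controlling the Adversary's Prior

The tags are unavoidable, and they can carry far more evidence about the environment than the transitions do. The weight of this evidence depends on the adversary's optimal prior, which need not be unique. We therefore build a task whose optimal priors all weigh the tags in the same way.

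For a word $w\in Y^N$ and a set $E\subseteq Y^N$, define
$$\mu^k_w(p)=\sum_{i\in J_k}p_i\prod_{j=1}^N\nu_i(w_j),\qquad \mu^k_E=\sum_{w\in E}\mu_w^k.$$

**Lemma 7.2.** *There is a rooted filtered task whose Bayes value $F^\star$ has a set of minimizers $\mathcal P$ with the following properties.*

1. *Every $p\in\mathcal P$ satisfies $p(J_1)=p(J_2)=\frac12$.*
2. *For every word $w$, the ratio $\mu_w^2/\mu_w^1$ is constant on $\mathcal P$.*

*Proof Sketch.* Among the tasks with the first property, choose one for which $\mathcal P$ has least dimension. If some ratio varied on $\mathcal P$, adding bets on the group at suitable rational odds would lower that dimension. ∎

### 7.3 Encoding a Formula

A revealed state hides nothing, so we store a truth assignment in the likelihood ratio between the two models.

**Lemma 7.3.** *Given a QSAT instance with $r$ variables and a rational $\kappa\in(0,1]$, one can compute in polynomial time the transitions of a $\kappa$-close two-model MDP of length $2r+1$, and a loss $\ell\in[0,1]$ on its final states, with the following properties.*

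1. *The probabilities $q_1,q_2$ of any path in the two models satisfy $|q_2-q_1|\le\kappa q_1$.*
2. *The minimum $\ell^*$ of $\mathbb E_1^\sigma\ell+\mathbb E_2^\sigma\ell$ over policies $\sigma$ is $4^{-r}$ if the instance is true, and is larger otherwise.*

*Proof Sketch.* The variables are assigned, a random clause is announced, and the agent restates the assignment so that the clause can be checked. Restating it correctly returns the likelihood ratio to one. Any other restatement is strictly worse by the inequality of arithmetic and geometric means. ∎

**Proposition 7.4.** *Under the assumptions of this section, deciding whether a filtered task satisfies $\max_\pi\min_{i\in I}U_i^\pi\ge B$ is PSPACE-hard. Hence $\mathrm{Val}(\Gamma)$ is PSPACE-hard.*

*Proof Sketch.* A large multiple of $F^\star$ confines the prior to $\mathcal P$. We add the game of Lemma 7.3, with a final payment that is worth accepting only when the tags favor $J_2$ as strongly as possible. On that event, the payment is a decreasing affine function of the loss. ∎

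We can now assemble the classification.

*Proof of Theorem 4.3.* In case 1, every environment is the same MDP. Case 2 follows from Propositions 5.1 and 6.3.

In case 3, membership is (F1), and some profile is nonzero. If a darkest sensor exists, the uniform $\theta$ exposes its profile. Its group has no mute member, so Proposition 6.4 applies.

Otherwise, a generic positive rational $\theta$ exposes some profile $h^1$. There is a type $x$ with $h^1(x)<\max_ih_i(x)$, and a generic $\theta$ concentrated near $x$ exposes a second profile. If either group lacks a mute member, Proposition 6.4 applies. If both have one, Proposition 7.4 applies. ∎

For mute sensors, the same boundary also has a meaning that involves no complexity classes.

**Corollary 7.5.** *A fixed-support family of mute sensors falls under case 3 of Theorem 4.3 if and only if some task has $\max_\pi\min_iV_i^\pi<\min_i\max_\pi V_i^\pi$.*

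*Proof.* Outside case 3, Proposition 5.1 gives equality for every task. In case 3, there are two exposed profiles and $I=J$. Consider the tagged game of length zero in which the agent earns $1$ for naming the model. Its max-min value is $\frac12$ and its min-max value is $1$. Lemmas 7.1 and 6.2 preserve this difference. ∎

## 8 Convex Uncertainty

Estimated revelation probabilities often come with a confidence region. Let $|Y|=1$, so that a sensor is determined by its profile. For a fixed rational polytope $\mathcal H\subset(0,1)^X$, define $\mathrm{Val}(\mathcal H)$ by letting the adversary choose any $h\in\mathcal H$ before the run. The full proof of the next result is in Appendix D.

**Theorem 8.1.** *$\mathrm{Val}(\mathcal H)$ is NP-complete if $\mathcal H$ has a pointwise greatest element, and PSPACE-complete otherwise.*

*Proof Sketch.* The value of a policy is a polynomial in $h$, so the worst sensor need not be a vertex. Raising the stakes in Lemma 6.2 nonetheless forces the adversary onto two exposed vertices. For PSPACE membership, we guess polynomially many value polynomials and apply (F4). ∎

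An $\ell_\infty$-ball has a greatest element, while an $\ell_1$-ball of positive radius in dimension at least two does not. This gives the last two rows of Table 1.

## 9 Conclusion

We classified finite-horizon robust planning for every finite sensor family with fixed support. Unless NP = PSPACE, the problem is in NP only when it collapses to planning with a single mute sensor.

The criterion does not extend verbatim to varying supports. For the semi-observable profiles $(1,0)$ and $(0,1)$, the first revelation identifies the sensor, after which a plan policy is optimal. A mixture of at most three such policies attains the robust value. The problem is therefore in NP, although neither sensor is darkest.

A classification without fixed support remains open. Our reductions also rely on exponentially small relative gaps, so they do not settle approximation to a fixed accuracy.

## A Proofs for Section 5

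**Proof of Proposition 5.1.** Let $v_t(s)$ be the optimal remaining reward in environment 1 when $s$ has just been revealed at time $t$, and put $v_H=0$. The signals of $W_1$ can be simulated by private randomness, so an optimal agent may ignore them. Between revelations, a deterministic agent then follows an action sequence.

Backward induction therefore gives, for every $(s,t)$, a sequence that attains $v_t(s)$ when later revelations are followed by their own sequences. It also gives an optimal initial sequence. Let $\pi$ be the resulting plan policy.

Fix $i$, and let $u_t(s)$ be the remaining reward of $\pi$ in environment $i$ after $s$ is revealed at time $t$. We show $u_t\ge v_t$ by backward induction. Couple the two environments by independent uniform variables $\xi_j\in[0,1]$, revealing $s_j$ under a profile $h$ when $\xi_j>h(\tau(s_j))$. Let $t'$ be the first revelation after $t$ in environment $i$, with $t'=H$ if there is none.

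Since $h_i\le h_1$, environment 1 reveals nothing strictly between $t$ and $t'$. The two runs thus agree up to $s_{t'}$. Conditional on the run so far, the remaining reward in environment 1 is at most $v_{t'}(s_{t'})$, because an agent who is told $s_{t'}$ can imitate the continuation. Hence
$$v_t(s)\le\mathbb E\Big[\sum_{j=t}^{t'-1}R(s_j,a_j)+v_{t'}(s_{t'})\Big]\le\mathbb E\Big[\sum_{j=t}^{t'-1}R(s_j,a_j)+u_{t'}(s_{t'})\Big]=u_t(s).$$
The same argument for the initial sequence gives $V_i^\pi\ge V_1^\pi=\max_{\pi'}V_1^{\pi'}$, which proves the first claim.

A plan policy has polynomial size and induces a Markov chain of polynomial size. We can therefore guess it and evaluate it in polynomial time. ∎

## B Proofs for Section 6

In all constructions, states record the time. Unassigned probability mass goes to an absorbing state with reward zero, and unspecified actions copy a specified one.

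### B.1 Filtering

**Proof of Lemma 6.2.** Let the filtered task have horizon $H$, and put
$$D=1+H|X|^H\max|R|,\qquad K=4D.$$
Choose any $L\ge KH$ of polynomial bit length. The new task has two phases.

*First phase.* This phase lasts $H$ steps. Its states are triples $(s,x,c)$ of type $x$, where $s\in S\cup\{\dagger\}$ is initially drawn from $b$. The pair $(x,c)\in X\times\{0,1\}$ is drawn uniformly and independently at every step. Actions are pairs $(a,g)$ with $a\in A$ and $g\in\{0,1,\mathsf{pass}\}$.

A step is *valid* if $s\ne\dagger$, $x=\tau(s)$, and $g=\mathsf{pass}$ holds exactly when $s$ is closed. A valid step at time $t$ pays the *base reward* $|X|^{t+1}R(s,a)$ and updates $s$ by $T$. An invalid step pays no base reward and sets $s$ to $\dagger$. The total base reward of any run lies in $[-D,D]$.

Every step also pays a *bonus*, which is $K$ if $g=c$, is $-2K$ if $g=1-c$, and is $0$ for passing. Call a policy *honest* if it plays $g=c$ after a revelation and passes otherwise. The revelation probability at each step does not depend on the policy. Thus every honest policy earns the same expected bonus $o_i\in[0,KH]$ in environment $i$, and $o_i$ depends only on $h_i$.

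Without a revelation, $c$ is uniform given the history. A dishonest choice therefore lowers the conditional expected bonus of its step by at least $K/2$. Modify any policy so that it is honest from the moment it would first be dishonest. If that moment occurs with probability $q$ in environment $i$, the modification gains at least $qK/2=2qD$ in bonus and loses at most $2qD$ in base reward. So every policy is dominated, in all environments at once, by an honest one.

Under an honest policy, steps $0,\dots,t$ are all valid exactly when they are regular and all drawn types match. Such a prefix has $|X|^{-(t+1)}$ times its probability in the filtered task, where the revealed bits $c$ act as private randomness. The scaling of the base reward cancels this factor. Honest policies therefore achieve exactly the vectors $(U_i^\pi+o_i)_{i\in[n]}$ in this phase.

*Second phase.* Let $\theta^k$ expose the chosen profile $h^k$, and define
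$$e_k(h)=\left(\frac{\langle\theta^k,h\rangle}{\langle\theta^k,h^k\rangle}\right)^{N_0}.$$
Here $N_0$ is any constant large enough that $e_k(h_i)\le\frac1{10}$ whenever $h_i\neq h^k$.

For each $k$ in turn, draw a fresh secret bit and keep it for $N_0$ steps, in states whose types are drawn independently from $\theta^k$. At the last of these steps, the agent must name the bit. Failure costs $2\omega_k/\langle\theta^k,h^k\rangle^{N_0}$, for a stake $\omega_k\ge0$ chosen below. Unless one of these states is revealed, the history is independent of the bit. The expected cost in environment $i$ is thus at least $\omega_ke_k(h_i)$, and one policy attains this bound for all $i$.

*Choice of stakes.* Let $o^k$ be the honest bonus under $h^k$. For one profile, set $\omega_1=L+o^1$. For two, solve
$$\omega_1+e_2(h^1)\,\omega_2=L+o^1,\qquad e_1(h^2)\,\omega_1+\omega_2=L+o^2.$$
The right-hand sides lie in $[L,2L]$ and the off-diagonal coefficients lie in $[0,\frac1{10}]$. Hence $\omega_k\in[\frac45L,2L]$.

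An honest policy that plays the second phase optimally now has $V_i=U_i-L\le D-L$ for $i\in I$. For $i\notin I$, it has $V_i\ge-D-\frac25L\ge D-L$, since $L\ge4D$. Both identities follow. ∎

### B.2 One Exposed Profile

**Proof of Proposition 6.3.** A generic positive rational $\theta$ exposes a profile $h$. Choose $x$ with $h(x)>0$. Given a blind MDP, make every state closed and of type $x$, and multiply the rewards at time $t$ by $h(x)^{-(t+1)}$.

The signals are independent of the states. So for each sensor in the group of $h$, the filtered value of a policy is a convex combination of the blind values of action sequences. A fixed action sequence attains its blind value for all these sensors. Lemma 6.2 and (F1) finish the proof. ∎

**Proof of Proposition 6.4.** Let $I$ be the group of the exposed profile $h$, and let $x_1,\dots,x_d$ be the types with $h(x_j)>0$. For $i\in I$, define $\bar W_i(x_j)\in\Delta(Y)$ by $\bar W_i(x_j,y)=W_i(x_j,y)/h(x_j)$. No sensor in $I$ is mute, so
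$$\delta=\min_{i\in I}\max_{j,j'}\|\bar W_i(x_j)-\bar W_i(x_{j'})\|_\infty>0.$$

*The code.* We encode a bit by $d$ blocks of $dN$ closed states. For the bit $0$, block $j$ contains only type $x_j$. For the bit $1$, each block contains $N$ states of each type $x_j$. The two codewords use the same multiset of types.

The decoder outputs $0$ if the empirical signal distributions of some two blocks differ by more than $\delta/2$ in the maximum norm. It is correct whenever all empirical frequencies differ from their means by less than $\delta/4$. By Hoeffding's inequality, its error probability under every $\bar W_i$ is at most $\epsilon=2d|Y|e^{-dN\delta^2/8}$.

*The reduction.* Take a QSAT instance with $r$ variables and $m$ clauses. The task draws a uniform clause and then processes the variables in order. The agent sets each existential variable in one step of type $x_1$. Each universal variable is set by a fair coin and sent through the code. The state records the clause and whether it is satisfied so far. A last step of type $x_1$ pays $-1$ if it is not.

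All states are closed, and every run has the same multiset of types. Thus $U_i^\pi$ is a fixed computable constant $\gamma>0$ times the value of $\pi$ when signals follow $\bar W_i$ and nothing is revealed.

If the instance is true, decoding and following a winning strategy gives $U_i^\pi\ge-\gamma r\epsilon$ for all $i\in I$. Now suppose it is false, and fix $i$ and $\pi$. The signals do not depend on the clause, so fixing the randomness of the sensor and the policy yields an assignment strategy. That strategy falsifies some clause for some universal assignment. Hence $U_i^\pi\le-\gamma2^{-r}/m$.

Choose $N=O(r+\log m)$ with $r\epsilon\le2^{-r}/(2m)$, and apply Lemma 6.2 with the filtered threshold $-\gamma2^{-r}/(2m)$. ∎

## C Proofs for Section 7

Distinct exposed profiles are pointwise incomparable. Choose types $x^+,x^-$ with
$$h^1(x^+)>h^2(x^+),\qquad h^1(x^-)<h^2(x^-).$$
By fixed support, all four numbers lie in $(0,1)$. The vectors $\mathbf u^\pm=(h^1(x^\pm),h^2(x^\pm))$ lie strictly on opposite sides of the diagonal, so they are linearly independent.

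### C.1 Simulating Uncertain Transitions

**Proof of Lemma 7.1.** The triangle with vertices $0,\mathbf u^+,\mathbf u^-$ has a rational point $(\gamma,\gamma)$ in its interior. Hence there is a rational $\kappa_0>0$ such that, whenever $|\rho-1|\le\kappa_0$,
$$\gamma\,(1,\rho)=\alpha^+(\rho)\,\mathbf u^++\alpha^-(\rho)\,\mathbf u^-,\qquad\alpha^\pm(\rho)\ge0,\qquad\alpha^+(\rho)+\alpha^-(\rho)\le1.$$

Make every state of the two-model MDP open and of type $x^+$. For a transition with $T_1(s,a,s')>0$, put $\rho=T_2(s,a,s')/T_1(s,a,s')$. Action $a$ leads from $s$ to a closed state $(s',\pm)$ of type $x^\pm$ with probability $T_1(s,a,s')\alpha^\pm(\rho)$. Every action leads from $(s',\pm)$ to $s'$.

In environment $i\in J_k$, the probability that these two steps are regular and show $y$ and then $\top_{s'}$ is
$$\gamma\,(1-h^k(x^+))\cdot T_k(s,a,s')\,\nu_i(y).$$
A complete regular history therefore has its probability in the tagged game, multiplied by $f_k=\gamma^N(1-h^k(x^+))^{N+1}>0$.

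After the last action $a$ in state $s$, move to closed states $(s,a,\pm)$ of types $x^\pm$, each with probability $\frac12$. Their action-independent rewards $R^\pm$ solve
$$\tfrac12\big(R^+\mathbf u^++R^-\mathbf u^-\big)=\big(R_1(s,a)/f_1,\;R_2(s,a)/f_2\big).$$
All other rewards are zero. Actions at closed states have no effect, so the achievable value vectors agree on $J$. ∎

### C.2 Controlling the Adversary's Prior

Call a function on $\Delta(I)$ *realizable* if it is the Bayes value of a rooted filtered task. Such a function is a maximum of finitely many rational linear functions. It is $(H\max|R|)$-Lipschitz in the $\ell_1$ norm.

Positive rational multiples of realizable functions are realizable, and so are sums. To add two of them, start each task with probability $\frac12$ and double the rewards. A regular first step reveals which task is being played.

Let $F$ be realizable with set of minimizers $\mathcal P$, and let $c$ be its constant from (F3) for the $\ell_1$ norm. If $F'$ is $C$-Lipschitz and $M>C/c$, then moving any $p\notin\mathcal P$ to a nearest point of $\mathcal P$ strictly decreases $MF+F'$. Hence
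$$\operatorname{argmin}(MF+F')=\operatorname{argmin}_{\mathcal P}F',\qquad\min(MF+F')=M\min F+\min_{\mathcal P}F'.\tag{1}$$

Call a set *attainable* if it is the set of minimizers of a realizable function. Attainable sets are nonempty rational polytopes. By (1), minimizing a realizable function over an attainable set gives another attainable set.

**Proof of Lemma 7.2.**

*Step 1: $\Delta(J)$ is attainable.* For $x,x'\in X$ and $y\in Y$, put
$$d_i=W_i(x,y)\,h_i(x')-W_i(x',y)\,h_i(x).$$
The sensor $W_i$ is mute exactly when $d_i=0$ for all such triples.

For each triple, build the following task. After an open root of type $x^+$, draw two secret uniform signs $\chi_1,\chi_2$. For each sign, pass through two closed states, of types $(x,x')$ if the sign is positive and $(x',x)$ otherwise. At the fourth closed state, the agent chooses $a\in\{0,1\}$ and earns $a\chi_1\chi_2$.

For a mute sensor, the probability of a regular observation history does not depend on the signs, so every policy earns zero. For any $i\in I$, the policy that plays $1$ exactly when the first and third signals are $y$ earns $(1-h_i(x^+))\,d_i^2/4$. The sum of these Bayes values over all triples is therefore zero on $\Delta(J)$ and positive elsewhere.

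*Step 2: choice of $\mathcal P$.* Consider the tagged game of length zero that pays $1$ for naming the model. By Lemma 7.1, it gives a realizable function equal to $\max(p(J_1),p(J_2))$ on $\Delta(J)$. So the set of priors with property 1 is attainable.

Among the attainable subsets of that set, choose $\mathcal P$ of least dimension. Every attainable subset of $\mathcal P$ then has nonempty interior relative to $\mathcal P$. All the linear functions $\mu_w^k$ are positive on $\mathcal P$.

*Step 3: bets on the group.* Fix $N$. For $\rho\ge0$, define
$$\Psi_\rho(p)=\sum_{w\in Y^N}\big(\mu_w^2(p)-\rho\mu_w^1(p)\big)_+=\max_{E\subseteq Y^N}\big(\mu_E^2(p)-\rho\mu_E^1(p)\big),\qquad f(\rho)=\min_{\mathcal P}\Psi_\rho.$$
For rational $\rho$, the function $\Psi_\rho$ agrees on $\Delta(J)$ with a realizable function. To see this, apply Lemma 7.1 to $N$ trivial transitions followed by a choice between the rewards $(R_1,R_2)=(-\rho,1)$ and $(0,0)$.

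For rational $\rho$, the minimizers of $\Psi_\rho$ on $\mathcal P$ thus have nonempty interior relative to $\mathcal P$. They are covered by the finitely many affine sets $\{\mu_E^2-\rho\mu_E^1=f(\rho)\}$. One of these sets must therefore contain $\mathcal P$.

Call $E$ *rigid* if both $\mu_E^1$ and $\mu_E^2$ are constant on $\mathcal P$. These constants are rational. If $E$ is not rigid, then $\mu_E^2-\rho\mu_E^1$ is constant on $\mathcal P$ for at most one $\rho$. So, for all but finitely many rational $\rho\geq0$, a rigid set attains $f(\rho)$. Every rigid set also gives a lower bound on $f$, and $f$ is continuous. It follows that
$$f(\rho)=\max_{E\text{ rigid}}\big(\mu_E^2-\rho\mu_E^1\big)\qquad\text{for all }\rho\ge0.$$
Thus $f$ is piecewise linear, with finitely many positive breakpoints $\rho_1<\dots<\rho_l$, all rational. Put $\rho_0=0$. The ratios $\mu_w^2/\mu_w^1$ are bounded on $\mathcal P$, so $f$ vanishes for large $\rho$, and hence on $[\rho_l,\infty)$.

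*Step 4: the ratios are constant.* Starting from $\mathcal P$, minimize $\Psi_{\rho_0},\dots,\Psi_{\rho_l}$ in turn, each over the minimizers of the previous one. The resulting set $\mathcal P'$ is attainable, so it has nonempty interior relative to $\mathcal P$. Each $\Psi_{\rho_j}$ is constant on $\mathcal P'$. A local minimum of a convex function is global, so this constant is $f(\rho_j)$.

Fix $p\in\mathcal P'$. The function $\rho\mapsto\Psi_\rho(p)$ is convex and nonincreasing, is at least $f$, and agrees with $f$ at every $\rho_j$. It therefore equals $f$. By its definition, it has a breakpoint at each ratio $\mu_w^2(p)/\mu_w^1(p)$.

Each ratio thus takes only the values $\rho_1,\dots,\rho_l$ on the connected set $\mathcal P'$, so it equals a single $\rho_j$ there. The linear function $\mu_w^2-\rho_j\mu_w^1$ vanishes on $\mathcal P'$, and hence on $\mathcal P$. Since $N$ was arbitrary, property 2 follows. ∎

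### C.3 Encoding a Formula

**Proof of Lemma 7.3.** Put $N=2r+1$, $\epsilon=\kappa/(6N)$, and $\lambda_j=1+\epsilon^j$ for $j\in[r]$. Since $\epsilon\le\frac14$,
$$\prod_{j'>j}\lambda_{j'}\le\exp\Big(\frac{\epsilon^{j+1}}{1-\epsilon}\Big)\le1+\tfrac23\epsilon^j<\lambda_j.$$
Distinct subsets of the $\lambda_j$ therefore have distinct products.

The MDP has three stages. A run that fails to *survive* a transition moves to an absorbing state $\mathsf{out}$.

1. For $j=1,\dots,r$, variable $j$ receives a value $\beta_j\in\{0,1\}$, which the next surviving state shows. The agent chooses existential values, and a fair coin chooses universal ones. The run survives with probability $\frac12\lambda_j^{\beta_j}$ in model 1 and $\frac12\lambda_j^{-\beta_j}$ in model 2.
2. A uniformly random clause is drawn and stored in the state.
3. For $j=1,\dots,r$, the agent chooses $\beta_j'\in\{0,1\}$. The run survives with probability $\frac12\lambda_j^{-\beta'_j}$ in model 1 and $\frac12\lambda_j^{\beta'_j}$ in model 2. The state records whether the bits $\beta'$ chosen so far satisfy the clause.

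The loss is $0$ at $\mathsf{out}$. For a surviving run, it is $\frac12$ if $\beta'$ satisfies the clause and $1$ otherwise.

All survival and failure probabilities in stages 1 and 3 lie in $[\frac{1-\epsilon}2,\frac{1+\epsilon}2]$. Hence $T_2/T_1\in[1-3\epsilon,1+3\epsilon]$ on every possible transition. Since $(1+3\epsilon)^N\le1+\kappa$ and $(1-3\epsilon)^N\ge1-\kappa$, closeness and property 1 follow.

For property 2, it suffices to consider deterministic $\sigma$. Each choice of the universal bits and the clause determines $\beta$ and $\beta'$ along the surviving run. Put $\Lambda=\prod_j\lambda_j^{\beta_j-\beta_j'}$. The run survives with probability $4^{-r}\Lambda$ in model 1 and $4^{-r}\Lambda^{-1}$ in model 2. Averaging over the universal bits and the clause gives
$$\mathbb E_1^\sigma\ell+\mathbb E_2^\sigma\ell=4^{-r}\,\mathbb E\big[(\Lambda+\Lambda^{-1})\,\ell\big]\ge4^{-r}.$$
Equality holds exactly when, for every such choice, $\Lambda=1$ and $\beta'$ satisfies the clause. The condition $\Lambda=1$ means $\beta'=\beta$, and $\beta$ is fixed before the clause is drawn. So equality is achievable exactly when the existential player has a winning strategy. ∎

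**Proof of Proposition 7.4.** Take $F^\star$ and $\mathcal P$ from Lemma 7.2. The task for $F^\star$, the number $\min F^\star$, a rational constant for (F3), and the vertices of $\mathcal P$ depend only on $\Gamma$. We build them into the reduction.

*Parameters.* Given a QSAT instance with $r$ variables, put $N=2r+1$. For $w\in Y^N$, let $\rho_w$ be the constant value of $\mu_w^2/\mu_w^1$ on $\mathcal P$. Let $\rho=\max_w\rho_w$ and $E=\{w\mid\rho_w=\rho\}$.

The function $\mu_w^k$ depends only on the letter counts of $w$, which take at most $(N+1)^{|Y|}$ values. By evaluating at the vertices of $\mathcal P$, we can compute in polynomial time $\rho$, the number $\mu^*=\min_{\mathcal P}\mu_E^2>0$, and a positive rational $\kappa\le\min(\kappa_0,\frac1{10})$ such that
$$\rho_w\le(1-10\kappa)\,\rho\qquad\text{for all }w\notin E.$$

*The game.* Build the MDP of Lemma 7.3 for this $\kappa$, and write $g=2-\ell\in[1,2]$. As its last action, the agent may *decline*, which pays zero, or *accept*, which pays
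$$R_1=\rho\,(-1+\kappa g),\qquad R_2=1+\kappa g.$$
Let $F$ be the Bayes value of the filtered task that Lemma 7.1 produces.

Fix $p\in\mathcal P$ and a deterministic policy in the tagged game. Accepting after tags $w$ and a path with probabilities $q_1,q_2$ contributes
$$\rho\mu_w^1q_1(-1+\kappa g)+\mu_w^2q_2(1+\kappa g).$$
For $w\in E$, this equals $\mu_w^2\big[(q_2-q_1)+\kappa g(q_1+q_2)\big]$, which is nonnegative because $|q_2-q_1|\le\kappa q_1$. For $w\notin E$, it is at most
$$\rho\mu_w^1q_1\big[-1+2\kappa+(1-10\kappa)(1+\kappa)(1+2\kappa)\big]\le-4\kappa\rho\mu_w^1q_1.$$
It is therefore optimal to accept exactly when $w\in E$.

Fixing the tags to $w$ turns the policy into a deterministic policy $\sigma_w$ for the two-model MDP. Over the paths consistent with $\sigma_w$, both $q_1$ and $q_2$ sum to one, so the terms $q_2-q_1$ cancel. The value of the policy under the prior $p$ is thus
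$$\kappa\sum_{w\in E}\mu_w^2(p)\big(4-\mathbb E_1^{\sigma_w}\ell-\mathbb E_2^{\sigma_w}\ell\big)\le\kappa\,\mu_E^2(p)\,(4-\ell^*).$$
Equality holds for a policy that minimizes the loss and ignores the tags until its last action. Since $\ell^*\le2$, we obtain $\min_{\mathcal P}F=\kappa\mu^*(4-\ell^*)$.

*The threshold.* Choose $M$ of polynomial bit length large enough for (1). The filtered task realizing $MF^\star+F$ then satisfies
$$\max_\pi\min_{i\in I}U_i^\pi=M\min F^\star+\kappa\mu^*(4-\ell^*).$$
By Lemma 7.3, this is at least $B=M\min F^\star+\kappa\mu^*(4-4^{-r})$ exactly when the instance is true. Lemma 6.2 transfers the hardness to $\mathrm{Val}(\Gamma)$. ∎

## D Proofs for Section 8

**Proof of Theorem 8.1.** A greatest element of $\mathcal H$ is a vertex, so it is rational. The proof of Proposition 5.1 compares it with one sensor at a time, and hence applies to all of $\mathcal H$. The problem then coincides with the problem for that single sensor, which is NP-complete by Theorem 4.3.

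Now suppose that $\mathcal H$ has no greatest element.

*Hardness.* The vertices of $\mathcal H$ form a fixed-support family of mute sensors with no darkest member. Let $h^1,h^2$ be two of its exposed profiles. By Proposition 7.4, it suffices to choose $N_0$ and $L$ in Lemma 6.2 so that one of $h^1,h^2$ is always a worst point of $\mathcal H$.

The dominance argument in that lemma holds for all $h\in\mathcal H$ at once. We may thus fix an honest policy that plays the second phase optimally. Its value is
$$V_h=\Phi(h)-\omega_1e_1(h)-\omega_2e_2(h),$$
where $\Phi(h)$ is its expected reward in the first phase. Use the maximum norm on profiles. Coupled first-phase runs under $h$ and $h'$ differ with probability at most $H\|h-h'\|$. So $\Phi$ is $C$-Lipschitz for $C=2H(D+KH)$, which does not depend on $L$.

Put $a_k(h)=\langle\theta^k,h\rangle/\langle\theta^k,h^k\rangle$, so that $e_k=a_k^{N_0}$. The vertex $h^k$ is the unique maximizer of $a_k$ on $\mathcal H$. By (F3), there is a rational $c>0$ with $a_k(h)\le1-c\|h-h^k\|$ for $k=1,2$.

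By symmetry, suppose that $h$ is at least as close to $h^1$ as to $h^2$, and put $d=\|h-h^1\|$. Then $e_1(h)\le a_1(h)\le1-cd$. Both $a_2(h)$ and $a_2(h^1)$ are at most $q=1-\frac c2\|h^1-h^2\|<1$. For a sufficiently large constant $N_0$, we therefore have
$$|e_2(h)-e_2(h^1)|\le N_0q^{N_0-1}\,|a_2(h)-a_2(h^1)|\le\tfrac15cd.$$
Since $\omega_k\in[\frac45L,2L]$,
$$V_h-V_{h^1}\ge-Cd+\tfrac45Lcd-\tfrac25Lcd.$$
This is nonnegative for $L=\max(KH,\,5C/(2c))$, which has polynomial bit length. Hence $\min_{h\in\mathcal H}V_h=\min(V_{h^1},V_{h^2})$, as required.

*Membership.* For deterministic $\pi$, the map $h\mapsto V_h^\pi$ is a polynomial of degree at most $H$ in a fixed number of variables. It has polynomially many coefficients. These have a common denominator and numerators of polynomial bit length.

Following the depth-first method of [6], a nondeterministic machine can guess $\pi$ while traversing the history tree. For each node of the current branch, it stores the joint probability of that history and each state as a polynomial in $h$. It accumulates $V_h^\pi$ in polynomial space.

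By (F2) and Carathéodory's theorem, the value polynomial of any policy is a convex combination of polynomially many such polynomials. The machine guesses these one after another. It then checks whether some convex combination of them is at least $B$ throughout $\mathcal H$. This is an $\exists\forall$ sentence of polynomial size, so (F4) and Savitch's theorem place the problem in PSPACE. ∎
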